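# Correlation-blind priors or model selection: a sharp threshold at condition number two in Gaussian linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Riha et al. (2026) propose predictively consistent priors as an alternative to selecting a smaller model. We ask how far this proposal can be taken by improving the prior. We study Gaussian linear regression with $p$ standardised Gaussian covariates and known noise variance, and allow every proper prior that does not depend on the covariates or their correlations. Performance is the worst-case large-sample regret in expected log predictive density, relative to the better of the null model and the full model with a flat prior. Over correlation matrices with condition number at most $\kappa\le2$, a predictively consistent prior has regret bounded uniformly in $p$. For each $\kappa>2$ and large $p$, every prior has regret at least a constant multiple of $p$, while selection by AIC has regret $O(\sqrt p)$. For large $\kappa$ we also find the exact leading-order trade-off between overfitting and underfitting. Using the correlation matrix in the prior removes the obstruction.

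## 1 Introduction

A modeller worried about overfitting can select a smaller model, or keep the large model and choose its prior with care. Riha et al. (2026) argue for the second route. They call a sequence of priors second-order predictively consistent if the prior variance of the linear predictor stays bounded and converges as the model grows. In their simulations, full models with such priors usually predict at least as well as selected submodels. They suggest reading a gain from selection as a possible sign of a poor prior.

This raises a question that simulations of particular priors cannot settle: is there always a better prior? In their formalisation, the coefficients are independent of the standardised covariates, and their linear regression experiments use the same prior for every correlation. We call such priors *correlation-blind*. For Gaussian linear regression with known noise variance, we

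- show that the best achievable worst-case regret changes from bounded to linear in $p$ when the bound $\kappa$ on the condition number exceeds two (Theorem 1);
- show that a prior losing at most $a$ under the null must lose about $(\frac{p-1}{2}-a)\log\kappa$ somewhere when $\kappa$ is large, and that a prior on $R^2$ attains this (Theorem 2);
- show that selection and a correlation-aware prior both escape these bounds (Proposition 4);
- give an explicit design on which global-local priors with bounded signal variance miss a strong signal (Proposition 5).

### 1.1 Takeaways for modellers

**(1) Selection can help even when no correlation-blind prior would do better in the worst case.** Our lower bounds cover R2D2, horseshoe and spike-and-slab priors, with any hyperpriors.

**(2) Protection against overfitting has a price under collinearity.** To leading order in $\log\kappa$, each unit by which the null loss falls below $(p-1)/2$ costs $\log\kappa$ units in the worst case.

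**(3) Standardising the covariates is not enough, but whitening them is.** In our setting, a prior on $R^2$ applied to whitened covariates has large-sample regret at most 2. This is below the difference of 4 that Riha et al. treat as negligible.

### 1.2 Related work

**Shrinkage that depends on the design.** Bayesian improvements on the flat prior go back to Strawderman (1971) and Stein (1981) for estimation, and to Komaki (2001) and George et al. (2006) for prediction. In regression, Kobayashi and Komaki (2008) obtain improvements by rescaling the prior with the design, as the $g$-prior does (Zellner, 1986; Liang et al., 2008). Our upper bounds use Stein's method, and Proposition 4(ii) belongs to this tradition.

Eigenvalue conditions involving a factor two are familiar from minimax shrinkage (Bock, 1975). Casella (1980) and Maruyama and Strawderman (2005) study the tension between minimaxity and conditioning for ridge estimators. Those results treat prescribed families of estimators at a given design. Theorems 1 and 2 instead optimise over all priors, each of which must serve a whole class of designs. We know of no earlier threshold or sharp trade-off for that problem.

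**Selection and lower bounds for priors.** Oracle inequalities without conditions on the design are known for selection (Kneip, 1994) and aggregation (Leung and Barron, 2006; Bellec and Yang, 2020). Proposition 4(i) is a simple instance, included for comparison. Bhattacharya et al. (2016) prove lower bounds for particular shrinkage priors in sparse normal means. Robins and Ritov (1997) show, in a semiparametric problem, that ignoring the design can harm Bayesian procedures. Our use of cumulative log loss follows Barron (1998).

### 1.3 Structure of this paper

Section 2 defines the setting, Section 3 states the results, and Section 4 discusses their limitations. The proofs are in Appendices A to E.

## 2 Methods

**Data-generating process.** Let $p\ge3$. We observe independent pairs
$$x_i\sim N(0,\Sigma),\qquad y_i=x_i^T\beta+e_i,\qquad e_i\sim N(0,1),$$
with $e_i$ independent of $x_i$ and $\Sigma$ a correlation matrix. Write $|u|_A^2=u^TAu$ and $W_n=\sum_{i\le n}x_ix_i^T$, and let $\tilde\beta$ be the least-squares estimate. Define
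$$\mathcal T_\kappa=\{(\beta,\Sigma):\ \lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)\le\kappa,\ |\beta|_\Sigma\le1\}.$$
The second condition says that the true $R^2$ is at most $1/2$.

**Priors.** A *correlation-blind prior* is any probability measure $\Pi$ on $\mathbb R^p$. It may depend on $p$ and $\kappa$, but not on $\Sigma$ or the observed covariates. We write $\theta$ for a draw from $\Pi$. For $a>0$, let $\Pi_a$ be the prior
$$R^2\sim\mathrm{Beta}(a,2),\qquad \tau^2=\frac{R^2}{1-R^2},\qquad \theta\mid\tau^2\sim N(0,\tau^2I/p),$$
where $a$ and $2$ are shape parameters. This is the R2D2 prior (Zhang et al., 2022) with normal kernels and equal weights. Its signal variance is $a$ for every $p$ and $\Sigma$, so for fixed $a$ it is second-order predictively consistent. The case $a=1$ has the prior on $R^2$ used by Riha et al.

**Evaluating predictive performance.** The *deficit* is
$$L_n(\Pi;\beta,\Sigma)=n\,\mathbb E\log\frac{p(y_{n+1}\mid x_{n+1},\beta)}{p_\Pi(y_{n+1}\mid x_{n+1},(x_i,y_i)_{i\le n})}\ \ge 0 .$$
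This is the expected shortfall in elpd relative to the truth, on the $\mathrm{elpd}_{\rm loo}$ scale.

**Benchmark.** The null model has deficit $n|\beta|_\Sigma^2/2$. The full model with a flat prior has deficit
$$\frac n2\,\mathbb E\log(1+x_{n+1}^TW_n^{-1}x_{n+1})\le \frac{np}{2(n-p-1)}\qquad(n>p+1),\tag{1}$$
which tends to $p/2$. We therefore define
$$\mathrm{Reg}_n=L_n-\tfrac12\min\{n|\beta|_\Sigma^2,\ p\},\qquad \mathrm{Reg}(\Pi,\kappa)=\limsup_{n\to\infty}\ \sup_{\mathcal T_\kappa}\ \mathrm{Reg}_n .$$
The supremum is taken at each $n$, so it includes effects of size $n^{-1/2}$. We also use
$$L_{\rm null}(\Pi)=\limsup_{n\to\infty}L_n(\Pi;0,I),\qquad L_{\max}(\Pi,\kappa)=\limsup_{n\to\infty}\ \sup_{\mathcal T_\kappa}L_n .$$
Throughout, $C$ is an absolute constant that may change from line to line.

## 3 Limits of correlation-blind priors

### 3.1 Intuition

The following heuristics are not used in the proofs. If $W_n$ has eigenvalues $\lambda_j$, ridge regression with a large prior variance $v$ has prediction risk close to
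$$p+\frac1v\Big(\sum_j\frac{\beta_j^2}{v\lambda_j}-2\sum_j\frac1{\lambda_j}\Big),$$
in eigencoordinates. A hierarchical prior learns $v\approx|\beta|^2/p$. Suppose one eigenvalue is smaller than the others by a factor $\kappa$, and $\beta$ points along its eigenvector. The bracket then has the sign of $\kappa-2$ for large $p$. The main work is to show that no other prior, however irregular, avoids this loss while remaining safe under the null.

For large $\kappa$, a signal in the weak direction needs a long coefficient vector. A prior that does not know this direction must spread its mass over the other $p-1$ directions too. The posterior ignores the signal until the data outweigh that cost.

### 3.2 Formalisation

**Theorem 1 (Threshold at two).**

(i) For all $p\ge3$ and $1\le\kappa\le2$, $\ \mathrm{Reg}(\Pi_1,\kappa)\le C$.

(ii) For every $\kappa>2$ there are $c>0$, $K$ and $p_0$, depending only on $\kappa$, with the following property. Let $p\ge p_0$, let $\Pi$ be any correlation-blind prior, and let $n_0\ge p$ satisfy $\Pi(|\theta|\le n_0)\ge1/2$. Then $\mathrm{Reg}_n\ge cp$ for some $n\in[n_0,Kn_0]$ and some $(\beta,\Sigma)\in\mathcal T_\kappa$. In particular, $\mathrm{Reg}(\Pi,\kappa)\ge cp$.

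Part (ii) is a finite-sample statement, and the prior may be tuned to $n_0$. For priors with bounded $\mathbb E|\theta|^2$, one can take $n_0=p$ when $p$ is large.

**Theorem 2 (Overfitting against underfitting).** Let $p\ge3$ and $\kappa\ge16$.

(i) Let $\Pi$ be a correlation-blind prior, not depending on $n$, and let $a\ge0$. Suppose that $L_{\rm null}(\Pi)\le a$, or that $\Pi(|\theta|\le r)\ge r^{2a+o(1)}$ as $r\to0$. Then
$$L_{\max}(\Pi,\kappa)\ \ge\ \Big(\frac{p-1}2-a\Big)\log\kappa-Cp(\log\kappa)^{3/4}.$$

(ii) For $0<a\le(p-1)/2$, we have $L_{\rm null}(\Pi_a)\le a$ and
$$L_{\max}(\Pi_a,\kappa)\ \le\ \Big(\frac{p-1}2-a\Big)\log\kappa+C'p(\log\kappa)^{1/2},$$
where $C'$ depends only on $\min(a,1)$.

Consider an R2D2 prior with $R^2\sim\mathrm{Beta}(1,2)$ and any Dirichlet concentration. By Markov's inequality, $\Pi(|\theta|\le r)\ge\frac12\mathbb P(\tau^2\le r^2/2)$, so part (i) applies with $a=1$. Its worst-case deficit grows at least like $\frac{p-3}{2}\log\kappa$, while that of the flat prior stays at $p/2$.

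**Corollary 3.** For $p\ge3$ and $\kappa\ge16$, with the infimum over correlation-blind priors not depending on $n$,
$$\frac{p-1}2-\frac{Cp}{(\log\kappa)^{1/4}}\ \le\ \inf_\Pi\mathrm{Reg}(\Pi,\kappa)\ \le\ \frac p2 .$$
The upper bound holds for independent $N(0,1)$ priors.

Thus, as $\kappa\to\infty$, the best correlation-blind prior improves on independent normal priors by at most $1/2$ in this criterion. The next result shows that correlation itself is not the difficulty.

**Proposition 4 (Two ways out).** The following bounds on $\limsup_n\sup \mathrm{Reg}_n$ hold with the supremum over all positive definite $\Sigma$ and all $|\beta|_\Sigma\le1$.

(i) The AIC rule, which uses the flat-prior full model if $|\tilde\beta|^2_{W_n}>2p$ and the null model otherwise, has regret at most $2\sqrt p+2$.

(ii) The prior obtained from $\Pi_1$ by replacing $I$ with $\Sigma^{-1}$ has regret at most $2$.

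Combine (i) with Theorem 1(ii), for $\kappa>2$ and $p\ge p_0$. For every correlation-blind prior, there are arbitrarily large sample sizes and truths in $\mathcal T_\kappa$ at which AIC wins by at least $cp-2\sqrt p-3$.

### 3.3 Illustrative example

Riha et al. describe a data-generating process with equal coefficients and equicorrelated covariates, and use $\rho\in\{0,0.5,0.9\}$. Equal coefficients then point along a leading eigenvector of $\Sigma$. For negative $\rho$ they point along the weakest one.

**Proposition 5.** Let $\theta_j\sim N(0,v_j)$ independently given $(v_1,\dots,v_p)$, where the variances have any joint law with $\mathbb E\sum_jv_j\le V$. For $\lambda\in(0,1)$, let all correlations equal $-(1-\lambda)/(p-1)$ and all $\beta_j=(p\lambda)^{-1/2}$, so that $R^2=1/2$. If
$$Cp\le n\le\frac{(p-1)\log(1/\lambda)}{12(V+1)},$$
then $L_n\ge n/25$. The flat-prior model has deficit at most $p$.

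This range of $n$ is nonempty only for very small $\lambda$. Every pairwise correlation is nevertheless smaller than $1/(p-1)$ in absolute value.

## 4 Discussion

The signal variance of a global-local prior is the same for every correlation matrix. Second-order predictive consistency therefore cannot detect the failures above, and changing to another correlation-blind prior cannot remove them in the worst case. The prior needs information about the joint distribution of the covariates.

Our results have several limitations. First, they are worst-case statements and do not contradict the simulations of Riha et al. Second, we assume Gaussian covariates, known noise variance and no intercept. Third, the upper bounds let $n\to\infty$ at fixed $p$ and compare with only two models. The lower bounds persist if more candidate models are added. Finally, the constants are not optimised. In particular, we do not show that the constant in Theorem 1(i) is below 4.

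## Appendix A. Tools for the lower bounds

Fix a prior $\Pi$. For a design $X$ with $X^TX=A$, let $F(A,\beta)$ be the Kullback–Leibler divergence from $N(X\beta,I)$ to the prior predictive. With $\xi\sim N(0,I_p)$,
$$F(A,\beta)=-\mathbb E\log\int\exp\Big\{(\theta-\beta)^TA^{1/2}\xi-\tfrac12|\theta-\beta|_A^2\Big\}\,\Pi(d\theta).$$
We use three standard facts.

- **(F1)** For $\beta\sim N(\beta_0,\gamma I)$ with $\gamma\ge0$, the quantity $\mathbb EF(A,\beta)-\frac12\log\det(I+\gamma A)$ is nonnegative and nondecreasing in the Loewner order. It is the divergence between two prior predictives, and increasing $A$ amounts to appending rows to $X$.
- **(F2)** For any set $B$, $F(A,\beta)\le-\log\Pi(B)+\frac12\sup_{\theta\in B}|\theta-\beta|_A^2$. Restrict the integral to $B$ and apply Jensen's inequality.
- **(F3)** $\mathbb E[F(W_{n+1},\beta)-F(W_n,\beta)]=L_n/n$, by the chain rule.

The same function $F$ serves every $\Sigma$. This is where correlation-blindness enters.

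**Lemma A.1.** Let $0<\varepsilon\le1/10$ and $2p/\varepsilon^2\le t_1\le t_2$. If $L_n(\Pi;\beta,\Sigma)\le M$ for all integers $n\in[t_1/2,2t_2]$, then
$$(1-2e^{-\varepsilon^2t_1/4})\,[F(t_2\Sigma,\beta)-F(t_1\Sigma,\beta)]\le M\,[\log(t_2/t_1)+9\varepsilon].$$

*Proof.* Put $n_1=\lfloor t_1/(1+2\varepsilon)^2\rfloor\ge t_1/2$ and $n_2=\lceil t_2/(1-2\varepsilon)^2\rceil$. For an $n\times p$ standard Gaussian matrix, each of the singular value bounds $s_{\max}\le\sqrt n+\sqrt p+u$ and $s_{\min}\ge\sqrt n-\sqrt p-u$ fails with probability at most $e^{-u^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Taking $u=\varepsilon\sqrt n$ shows that $W_{n_1}\preceq t_1\Sigma$ and $W_{n_2}\succeq t_2\Sigma$ with probability at least $1-2e^{-\varepsilon^2t_1/4}$.

By (F1), $F(W_{n_2},\beta)-F(W_{n_1},\beta)$ is always nonnegative, and on this event it is at least the bracket on the left. By (F3), its mean is at most
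$$M\log\frac{n_2-1}{n_1-1}\le M\Big[\log\frac{t_2}{t_1}+2\log\frac{1+2\varepsilon}{1-2\varepsilon}-\log(1-2\varepsilon^2)\Big].$$
The last two terms sum to at most $9\varepsilon$. ∎

For $A\succ0$, put $H(A,\beta)=F(A,\beta)-\frac12\log\det A$. The next lemma compares $H$ at different truths without any regularity assumption on $\Pi$.

**Lemma A.2.** Let $S=A^{-1}$ have eigenvalues $s_j>\nu>0$, and put $T=S-\nu I$. Let $\mu\in\mathbb R^p$, $\alpha\ge0$ and $\omega>0$ satisfy $\alpha^2+\omega^2\ge\nu$. Let $\beta'\sim N(\mu,(\alpha^2+\omega^2-\nu)I)$. Then
$$H(A,\beta)\le\mathbb EH(I/\nu,\beta')+\frac12|\mu-\beta|^2_{T^{-1}}+\frac12\sum_j\Big[\frac{\omega^2+(\alpha-\sqrt{s_j})^2}{s_j-\nu}-1+\log\frac{s_j-\nu}{\omega^2}\Big].$$

*Proof.* Let $m_S$ be the density of $\Pi*N(0,S)$, and let $Z=\beta+S^{1/2}\xi$. Then
$$H(A,\beta)=-\mathbb E\log m_S(Z)-\tfrac p2\log(2\pi e).$$
Since $m_S=m_{\nu I}*N(0,T)$, Jensen's inequality with $Q=N(\mu+\alpha\xi,\omega^2I)$ gives
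$$-\log m_S(Z)\le-\int\log m_{\nu I}\,dQ+\mathrm{KL}(Q\,\|\,N(Z,T)).$$
Average over $\xi$. The average of $Q$ is the law of $\beta'$ plus independent $N(0,\nu I)$ noise, which gives the first term. The Gaussian divergence formula gives the others. ∎

**Lemma A.3.** Let $w$ be a unit vector with $\max_jw_j^2\le\delta<1/2$, and let $0<\lambda\le1$. There is a correlation matrix with eigenvector $w$ for the eigenvalue $\lambda$, whose other eigenvalues lie in $[1,(1-2\delta)^{-1}]$.

*Proof.* Put $S_i=\sum_jw_j^{2i}/(1-2w_j^2)$ for $i=1,2$. Since $S_1=1+2S_2$, the number $m=S_1/(1+S_2)$ lies in $(0,2)$. Hence
$$d_j=\frac{1-mw_j^2}{1-2w_j^2}\in[1,(1-2\delta)^{-1}],\qquad\sum_jw_j^2d_j=m.$$
With $P=I-ww^T$ and $D=\mathrm{diag}(d_j)$, we get $(PDP)_{jj}=d_j(1-2w_j^2)+mw_j^2=1$. Take $\Sigma=\lambda I+(1-\lambda)PDP$. ∎

## Appendix B. Proof of Theorem 1(ii)

We track an averaged cumulative loss $J_j$ along a decreasing sequence of signal sizes. Matching the flat prior forces $J_j$ to grow linearly in $j$. Matching the null model prevents this.

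Since $\mathcal T_\kappa$ increases with $\kappa$, assume $2<\kappa\le3$. All matrices $\Sigma$ below then satisfy $I/3\preceq\Sigma\preceq3I$. Put
$$\eta=\frac{\kappa-2}{2\kappa},\qquad s=\frac\kappa\eta,\qquad q_0=(1-\eta)^2+\frac2s=1-\eta-\eta^2 .$$
We will choose a small $\varepsilon\le1/10$ with $\varepsilon^2s\le1/6$, then an integer $k$, then $c\le1/2$, all depending only on $\kappa$. Define
$$q=\frac{q_0}{1+\varepsilon^2},\qquad v_j=\frac{\varepsilon^2q^j}{4n_0},\qquad\nu_j=\varepsilon^2v_j,\qquad J_j=\mathbb E_{\beta\sim N(0,v_jI)}F(I/\nu_j,\beta)$$
for $0\le j\le k$, and set $K=24\varepsilon^{-4}q^{-k}$. Constants in $O(\cdot)$ depend only on $\kappa$. Terms $o(1)$ vanish as $p\to\infty$, uniformly in $\Pi$ and $n_0$.

Suppose that $\mathrm{Reg}_n\le cp$ on $\mathcal T_\kappa$ for all $n\in[n_0,Kn_0]$.

**Step 1: consequences of small regret.** Let $1/v_0\le t_1\le t_2\le3/\nu_k$, so that $[t_1/2,2t_2]\subset[n_0,Kn_0]$. Lemma A.1 with $M=cp$ gives
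$$F(t_2I,0)-F(t_1I,0)\le p\,[c\log(t_2/t_1)+9\varepsilon+o(1)].\tag{2}$$
Now let $\beta\sim N(0,v_jI)$, and let $\Sigma$ be a random correlation matrix with condition number at most $\kappa$, possibly dependent on $\beta$. Then
$$\mathbb E[H(t_2\Sigma,\beta)-H(t_1\Sigma,\beta)]\le p\,[c\log(t_2/t_1)+9\varepsilon+o(1)].\tag{3}$$
On $\{|\beta|_\Sigma\le1\}$ we use Lemma A.1 with $M=(\frac12+c)p$. The complementary event has probability at most $\mathbb P(\chi_p^2>1/(3v_0))\le e^{-n_0}$. On it, (F2) bounds the increment of $F$ by $\log2+\frac32t_2(n_0+|\beta|)^2$. By Cauchy–Schwarz it contributes $o(1)$.

**Step 2: $J_j$ grows.** Fix $j<k$ and put $t=s/v_j$. Write $\beta=\beta_0+\zeta$, with independent $\beta_0\sim N(0,(1-\varepsilon)v_jI)$ and $\zeta\sim N(0,\varepsilon v_jI)$.

Let $w=\beta_0/|\beta_0|$ and $\delta=p^{-1/2}$. With probability $1-o(1)$ we have $\max_iw_i^2\le\delta$. In that case take $\Sigma$ from Lemma A.3 with $\lambda=1/(\kappa(1-2\delta))$. Otherwise take $\Sigma=I$. The condition number is at most $\kappa$. Since $w$ is independent of $|\beta_0|$ and $\operatorname{tr}\Sigma=p$,
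$$\mathbb E|\beta|_\Sigma^2\le pv_j\,[1/\kappa+\varepsilon+o(1)].\tag{4}$$

Given $\beta_0$, apply (F1) with $\gamma=\varepsilon v_j$ to $I/\nu_j\preceq3\Sigma/\nu_j$. Then apply (3). This gives
$$\begin{aligned}\mathbb EH(I/\nu_j,\beta)&\le\mathbb EH(3\Sigma/\nu_j,\beta)+\tfrac p2\log(1+\varepsilon)\\&\le\mathbb EH(t\Sigma,\beta)+p\,[c\log\varepsilon^{-2}+O(\varepsilon)+o(1)].\end{aligned}\tag{5}$$

Next, given $(\beta,\Sigma)$, apply Lemma A.2 with
$$A=t\Sigma,\qquad \nu=\nu_{j+1},\qquad \mu=(1-\eta)\beta,\qquad \alpha=\omega=t^{-1/2}.$$
Its conditions hold because $t\nu\le\varepsilon^2s\le1/6$. We evaluate its three terms.

- Unconditionally, $\beta'$ is centred Gaussian with covariance $(q_0v_j-\nu_{j+1})I=v_{j+1}I$.
- We have $T^{-1}\preceq(1+O(\varepsilon^2))t\Sigma$. By (4) and $\eta^2s/\kappa=\eta$, the quadratic term has mean at most $p[\eta/2+O(\varepsilon)+o(1)]$.
- The numbers $ts_i$ are the eigenvalues of $\Sigma^{-1}$. All lie in $[1/3,3]$, and all but one are $1+o(1)$. The sum is therefore $p[O(\varepsilon^2)+o(1)]$.

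Combine these with (5), using $H(I/\nu,\cdot)=F(I/\nu,\cdot)+\frac p2\log\nu$ and $\log(1/q)\ge1-q_0=\eta+\eta^2$. We obtain
$$J_{j+1}-J_j\ge p\,\big[\eta^2/2-O(\varepsilon)-c\log\varepsilon^{-2}-o(1)\big].\tag{6}$$

**Step 3: $J_j$ cannot grow.** Let $C_\varepsilon$ denote constants depending only on $\varepsilon$. Lemma A.2 with $A=I/v_0$, $\beta=\mu=0$, $\nu=\nu_0$, $\alpha=0$ and $\omega^2=v_0+\nu_0$ gives
$$F(I/v_0,0)\le J_0+C_\varepsilon p.$$
For $\beta\sim N(0,v_kI)$, apply (3) with $\Sigma=I$. Then apply Lemma A.2 with $A=I/v_k$, $\mu=0$, $\alpha=0$ and $\omega^2=\nu=\nu_k$. For large $p$,
$$\mathbb EH(I/\nu_k,\beta)\le\mathbb EH(I/v_k,\beta)+C_\varepsilon p\le H(I/\nu_k,0)+C_\varepsilon p.$$
Thus $J_k\le F(I/\nu_k,0)+C_\varepsilon p$. Together with (2),
$$J_k-J_0\le p\,[C_\varepsilon+c\log(\varepsilon^{-2}q^{-k})].\tag{7}$$

Choose $\varepsilon$ so that the $O(\varepsilon)$ term in (6) is at most $\eta^2/8$. Choose $k$ with $k\eta^2/4>C_\varepsilon+1$. Choose $c$ with $c\log(\varepsilon^{-2}q^{-k})\le\eta^2/16$. For large $p$, summing (6) gives $J_k-J_0\ge kp\eta^2/4$, which contradicts (7).

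The last claim of the theorem follows because every prior satisfies the condition on $n_0$ for all large $n_0$. ∎

## Appendix C. Proof of Theorem 2(i)

Put $\lambda=5/\kappa$ and $\ell=\log(1/\lambda)$. By enlarging $C$, we may assume $\ell\ge2$ and $p-1-2a>1/\ell$, since otherwise the bound is trivial. Choose $d>2a$ with $\gamma:=p-1-d\ge1/\ell$. Let $B_r=\{|\theta|\le r\}$.

**Step 1: choosing a scale.** If $L_{\rm null}\le a$, Lemma A.1 gives $F(tI,0)\le(a+o(1))\log t$ as $t\to\infty$. Since $\sqrt t\,\theta^T\xi-t|\theta|^2/2\le|\xi|^2-t|\theta|^2/4$,
$$t^{-a-o(1)}\le\int e^{-t|\theta|^2/4}\,d\Pi\le\Pi(B_r)+t^{-a-1},\qquad r^2=\frac{4(a+1)\log t}{t}.$$
Under either hypothesis, therefore, $\psi(r)=\Pi(B_r)/r^d$ is unbounded as $r\to0$.

Also $\psi(r)\le r^{-d}$. Taking near-maximisers of $\psi$ on $[r',\infty)$ as $r'\to0$ gives arbitrarily small $r$ such that $\psi(R)\le2\psi(r)$ for all $R\ge r$.

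Fix such an $r$, put $t=p/r^2$, and multiply all coefficient vectors by $\sqrt t$. A Gram matrix $A$ in the new units is $tA$ in the old ones. With $m=\Pi(B_{\sqrt p})$, we now have $\Pi(B_{x\sqrt p})\le2x^dm$ for $x\ge1$. Summing over dyadic shells gives
$$\int_{|\theta|>x\sqrt p}\Big(\frac{\sqrt p}{|\theta|}\Big)^{p-1}d\Pi\le\frac{2^{d+1}m\,x^{-\gamma}}{1-2^{-\gamma}}\le C^p\ell\,m\,x^{-\gamma}\qquad(x\ge1).\tag{8}$$

**Step 2: a random weak direction.** Draw $w$ uniformly from the sphere, conditional on $\max_jw_j^2\le2/5$. This event has positive probability for each $p\ge3$, and its probability tends to one. It is therefore bounded below by an absolute constant.

Let $\Sigma$ be given by Lemma A.3. Its eigenvalues on $w^\perp$ lie in $[1,5]$, so its condition number is at most $\kappa$. Put $G=\gamma\ell\le p\ell$ and $\beta=\sqrt{G/\lambda}\,w$. In the old units $|\beta|^2_\Sigma=G/t$, which is at most one for small $r$.

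Let $\theta_\perp$ be the projection of $\theta$ onto $w^\perp$. For uniform $w$, the angle $\phi$ between $w$ and $\theta$ has density at most $\sqrt p\,\sin^{p-2}\phi$. Using $2\phi/\pi\le\sin\phi\le\phi$ on $[0,\pi/2]$,
$$\mathbb E_we^{-|\theta_\perp|^2/4}\le C\sqrt p\int_0^\infty\phi^{p-2}e^{-|\theta|^2\phi^2/\pi^2}d\phi\le C^p\Big(\frac{\sqrt p}{|\theta|}\Big)^{p-1}.\tag{9}$$

**Step 3: the signal is not learned.** We have $F(\Sigma,\beta)=G/2-\mathbb E\log\int e^{h}\,d\Pi$, where
$$h(\theta)=\theta^T(\Sigma\beta+\Sigma^{1/2}\xi)-|\theta|^2_\Sigma/2.$$
Separate the direction $w$ from $w^\perp$. With $M=\sqrt G+|\xi|$,
$$h(\theta)\le\min\{\sqrt\lambda\,|\theta|M,\ M^2/2\}+|\xi|^2-|\theta_\perp|^2/4.$$
Put $x_1=(\lambda\ell)^{-1/2}\ge1$. Use the first entry of the minimum when $|\theta|\le x_1\sqrt p$, and the second otherwise. Then
$$e^{h(\theta)}\le e^{\,p+\sqrt{p\ell}\,|\xi|+2|\xi|^2}\;e^{-|\theta_\perp|^2/4}\,\big(1+e^{G/2}\mathbf 1\{|\theta|>x_1\sqrt p\}\big).$$
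Note that $e^{G/2}x_1^{-\gamma}=\ell^{\gamma/2}$. By (9), and (8) at $x=1$ and $x=x_1$, the integral of the last two factors has mean over $w$ at most $C^p\ell^{1+p/2}m$. By Jensen's inequality, some $w$ satisfies
$$F(\Sigma,\beta)\ge G/2-\log m-Cp\sqrt\ell.$$
For $\eta=\ell^{-1/4}$, (F2) with $B=B_{\sqrt p}$ gives
$$F((1-\eta)\Sigma,\beta)\le-\log m+\tfrac12(1-\eta)(\sqrt G+\sqrt{5p})^2.$$
The difference of these two values of $F$ is at least $\eta G/2-Cp\sqrt\ell$.

Return to the old units and apply Lemma A.1, letting $r\to0$ and then $\varepsilon\to0$. This gives
$$\eta G/2-Cp\sqrt\ell\le L_{\max}\log\frac1{1-\eta}\le\frac{\eta}{1-\eta}L_{\max}.$$
Hence $L_{\max}\ge\gamma\ell/2-Cp\ell^{3/4}$. Let $d\downarrow2a$ and use $\ell=\log\kappa-\log5$. ∎

## Appendix D. Proofs of the upper bounds

Write $\langle\cdot\rangle$ for posterior expectation and $\hat\beta=\langle\theta\rangle$. Let $\mathcal E_n$ be the event
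$$(1-n^{-1/3})n\Sigma\preceq W_n\preceq(1+n^{-1/3})n\Sigma.$$
For fixed $p$, the probability of its complement vanishes faster than any power of $n$.

### D.1 From log score to squared error

**Lemma D.1.** Fix $p$ and $\kappa$, and let $\Pi$ have a density bounded away from zero on bounded sets. Then, uniformly on $\mathcal T_\kappa$,
$$L_n\le\tfrac12(1+o(1))\,\mathbb E\big[\mathbf 1_{\mathcal E_n}|\hat\beta-\beta|^2_{W_n}\big]+o(1).$$

*Proof.* Put $U=|\theta-\tilde\beta|^2_{W_n}$ and $\chi=|\tilde\beta-\beta|^2_{W_n}\sim\chi^2_p$. The posterior is proportional to $e^{-U/2}\Pi$. Restricting its normalising integral to $|\theta-\beta|\le n^{-1/2}$ gives
$$\log\langle e^{U/2}\rangle\le\chi+\|W_n\|/n+O(\log n).$$
Every fixed moment of $\|W_n\|/n$ and $n\|W_n^{-1}\|$ is bounded for large $n$. Markov's inequality for $e^{U/2}$ and the bound $|\theta-\beta|^2\le2(U+\chi)\|W_n^{-1}\|$ then give, for each $k$,
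$$\mathbb E\langle|\theta-\beta|^k\rangle=O\big((n^{-1}\log n)^{k/2}\big).\tag{10}$$

For a new observation with covariate $x$ and noise $e$, put $\Delta=x^T(\theta-\beta)$ and $T=\Delta e-\Delta^2/2$. Then $L_n=-n\mathbb E\log\langle e^T\rangle$. Let $m_2$ and $m_3$ be the second and third absolute central posterior moments of $T$.

Jensen's inequality and $e^u\ge1+u+u^2/2+u^3/6$ give $\langle e^{T-\langle T\rangle}\rangle\ge1+(m_2/2-m_3/6)_+$. Hence
$$\log\langle e^T\rangle\ge\langle T\rangle+m_2/2-m_3/6-m_2^2/8 .$$
Averaged over $e$, the term $\langle T\rangle$ equals $-\langle\Delta^2\rangle/2$, and $m_2$ is at least $\langle\Delta^2\rangle-\langle\Delta\rangle^2$. Therefore
$$L_n\le\tfrac n2\,\mathbb E|\hat\beta-\beta|^2_\Sigma+Cn\,\mathbb E\langle|\Delta|^3+\Delta^8\rangle.$$
By (10), the last term and the contribution of $\mathcal E_n^c$ are $o(1)$. On $\mathcal E_n$ we have $n\Sigma\preceq(1+o(1))W_n$. ∎

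### D.2 Squared error under $\Pi_a$

Condition on the covariates. Let $\lambda_1\le\dots\le\lambda_p$ be the eigenvalues of $W_n$, and put $\hat\kappa=\lambda_p/\lambda_1$. In the eigenbasis, $z=W_n^{1/2}\tilde\beta\sim N(\mu,I)$ with $\mu=W_n^{1/2}\beta$.

Under $\Pi_a$, the variance $v=\tau^2/p$ has density $g(v)\propto v^{a-1}(1+pv)^{-a-2}$. Its log likelihood is
$$l(v)=\tfrac12\sum_j(\log b_j-z_j^2b_j),\qquad b_j=\frac1{1+\lambda_jv}.$$
The posterior mean of $\mu_j$ is $\hat\mu_j=(1-\langle b_j\rangle)z_j$. By Stein's identity, the risk $\mathcal R=\mathbb E|\hat\mu-\mu|^2=\mathbb E|\hat\beta-\beta|^2_{W_n}$ is the mean of
$$\hat{\mathcal R}=p+\sum_j\big[z_j^2(2\langle b_j^2\rangle-\langle b_j\rangle^2)-2\langle b_j\rangle\big].$$

**Lemma D.2.** Suppose $\lambda_1\ge p$.

(a) $\mathcal R+\mathbb E|\hat\mu|^2\le|\mu|^2+4a$.

(b) If $a=1$, then $\mathcal R\le p+2(\hat\kappa-1)p+12p/\lambda_1$.

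(c) If $a=1$ and $\hat\kappa\le2+1/p$, then $\mathcal R\le p+C$.

(d) If $a\le(p-1)/2$, $\kappa\ge16$ and $\hat\kappa\le2\kappa$, then $\mathcal R\le(p-1-2a)\log\kappa+C'p\sqrt{\log\kappa}$, with $C'$ depending only on $\min(a,1)$.

*Proof of (a).* We have $2l'=\sum_j\lambda_j(z_j^2b_j^2-b_j)$ and $\lambda_jvb_j=1-b_j$. Direct calculation and integration by parts give
$$\hat{\mathcal R}+|\hat\mu|^2-(|z|^2-p)=-4\langle vl'\rangle=4\langle(vg)'/g\rangle\le4a.$$
Take expectations.

*Proof of (b).* For $a=1$, integration by parts gives $\langle l'\rangle\le\langle-g'/g\rangle\le3p$, because the boundary term at zero is negative. Hence
$$Y:=\sum_jz_j^2\langle b_j^2\rangle\le\hat\kappa\sum_j\langle b_j\rangle+6p/\lambda_1.\tag{11}$$
Now use $\hat{\mathcal R}-p\le2Y-2\sum_j\langle b_j\rangle$.

*Proof of (c).* Put $D=\sum_jz_j^2\operatorname{Var}(b_j)$, with variances taken under the posterior. By (11),
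$$\hat{\mathcal R}-p=Y-2\sum_j\langle b_j\rangle+D\le7+D,\qquad D\le Y\le2p+7.$$
It remains to bound $\mathbb ED$ for $p\ge56$.

Use $u=b_1\in(0,1)$ as the parameter, and put $r_j=\lambda_j/\lambda_1$. Then $b_j=u/(r_j-(r_j-1)u)$, so
$$b_j\ge u/3,\qquad 0\le b_j'\le3,\qquad u^2b_j''\ge2(r_j-1)b_j^2.$$
The prior density of $u$ is proportional to $u(\rho+(1-\rho)u)^{-3}$, where $\rho=p/\lambda_1\le1$. Writing the posterior density as $e^{-\Psi(u)}$, we get
$$u^2\Psi''(u)\ge\tfrac12\sum_j\big[1-(r_j-1)b_j^2\,(r_j-1-2z_j^2)\big]-2.$$
Each bracket is at least $-3/p$, and is at least $1$ when $z_j^2\ge1$.

We have $\mathbb P(z_j^2\ge1)\ge0.31$. By Hoeffding's inequality, at least $p/4$ indices satisfy $z_j^2\ge1$, except on an event of probability at most $e^{-p/150}$. Outside that event, $u^2\Psi''\ge p/8-7/2\ge p/16$.

The Brascamp–Lieb (1976) inequality states that $\operatorname{Var}(u)\le\langle1/\Psi''\rangle$ for a density $e^{-\Psi}$ on an interval with $\Psi''>0$. Thus
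$$D\le9|z|^2\operatorname{Var}(u)\le144\,|z|^2\langle u^2\rangle/p\le1296\,Y/p\le C.$$
The exceptional event contributes at most $(2p+7)e^{-p/150}\le C$.

*Proof of (d).* Put $\gamma=(p-1)/2-a$ and $Q(v)=\sum_jz_j^2b_j(v)$. Since $|\hat\mu-z|^2\le\langle Q\rangle$ and $\mathbb E|z-\mu|^2=p$, Minkowski's inequality reduces the claim to
$$\langle Q\rangle\le2\gamma\log\kappa+C'p\log\log\kappa\quad\text{for every }z.\tag{12}$$
This is clear if $|z|^2\le2p$. Otherwise define $v_*$ by $Q(v_*)=p$, so that $\lambda_pv_*\ge1$.

The posterior is proportional to $f(v)e^{-Q(v)/2}\,dv/v$, where $f=vg\prod_jb_j^{1/2}$. With $h_j=1-b_j$,
$$v(\log f)'=a-(a+2)\frac{pv}{1+pv}-\frac12\sum_jh_j\ \ge\ ab_p-\gamma h_p-(a+\tfrac52)h_1 .$$
For $v<v_*$, put $\varrho=b_1(v)/b_1(v_*)\ge1$. Every ratio $b_j(v)/b_j(v_*)$ lies in $[\varrho,\hat\kappa\varrho]$, so $\varrho\le Q(v)/p$.

Integrate the last display from $v$ to $v_*$, using $v(\log h_j)'=b_j$, $v(\log b_j)'=-h_j$ and $h_p(v_*)\ge1/2$. This gives
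$$f(v)\le f(v_*)\,(2h_p(v))^a\,\hat\kappa^\gamma\varrho^{p/2+2}.$$
Splitting the range at $1/\lambda_p$ and $1/\lambda_1$ gives
$$\int_0^{v_*}\frac{h_p^a}{\varrho}\,\frac{dv}v\le\frac1a+\log\hat\kappa+2.$$
Also $v(\log f)'\ge-p/2-2$. The interval $[v_*,2v_*]$ therefore contributes at least $C^{-p}f(v_*)$ to the normalising integral. With $Q_+=\max(Q,p)$, these bounds give
$$\big\langle e^{Q_+/2}(Q_+/p)^{-(p/2+3)}\big\rangle\le C^p\hat\kappa^\gamma(1/a+2+\log\hat\kappa).$$
By Jensen's inequality, $x=\langle Q_+\rangle$ satisfies
$$x-3p\log(x/p)\le2\gamma\log\kappa+C'p\log\log\kappa.$$
This first implies $x\le C'p\log\kappa$, and substituting that into the logarithm gives (12). ∎

### D.3 Conclusions

On $\mathcal E_n$ we have $\lambda_1\to\infty$, $\hat\kappa\le\kappa+o(1)$ and $|\mu|^2\le(1+o(1))n|\beta|_\Sigma^2$, uniformly on $\mathcal T_\kappa$.

*Theorem 1(i).* Combine Lemma D.1 with Lemma D.2(a) and (c). ∎

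*Theorem 2(ii).* At $\mu=0$, Lemma D.2(a) gives $\mathcal R\le2a$. Combine this and Lemma D.2(d) with Lemma D.1. ∎

*Corollary 3.* Under independent $N(0,1)$ priors, $\mathcal R\le p+|\beta|^2/\lambda_1$, so Lemma D.1 gives the upper bound. Any prior with regret $r\le p/2$ has $L_{\rm null}\le r$ and $L_{\max}\le p$. Theorem 2(i) then gives the lower bound. ∎

*Proposition 4.* The substitution $x\mapsto\Sigma^{-1/2}x$, $\beta\mapsto\Sigma^{1/2}\beta$ reduces both parts to $\Sigma=I$. Part (ii) then follows from Lemma D.1 and Lemma D.2(a) and (b).

For part (i), the flat-prior predictive is $N(x^T\tilde\beta,1+h)$ with $h=x^TW_n^{-1}x$. Its divergence from the truth is at most $(x^T(\tilde\beta-\beta))^2/2+h^2/4$, and $n\mathbb Eh^2\to0$. As in Lemma D.1, it suffices to bound the squared error of $\hat\mu=z\mathbf 1\{|z|^2>2p\}$.

Put $d=\big||\mu|^2-p\big|$ and $Z=|z|^2-p-|\mu|^2$, so that $\mathbb EZ^2\le6p+4d$. Then
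$$|\hat\mu-\mu|^2\le\min(|\mu|^2,p)+\big||z-\mu|^2-p\big|+d\,\mathbf 1\{|Z|\ge d\}.$$
The second term has mean at most $\sqrt{2p}$. By Chebyshev's inequality, the third has mean at most $\min(d,\,6p/d+4)\le\sqrt{6p}+4$. Half their sum is at most $2\sqrt p+2$. ∎

## Appendix E. Proof of Proposition 5

The bound for the flat prior is (1). Write $b=(p\lambda)^{-1/2}$. Let $\bar\theta$ be the average coordinate of $\theta$, and put $\theta_\perp=\theta-\bar\theta\mathbf 1$. The vector $\mathbf 1$ is an eigenvector of $\Sigma$ with eigenvalue $\lambda$, and the other eigenvalues are at least one.

For $n\ge Cp$ with $C$ large, the following hold with probability at least $0.998$:
$$n\Sigma/2\preceq W_n\preceq2n\Sigma,\qquad|\tilde\beta-\beta|^2_{W_n}\le n.$$
Work on this event, and put $U=|\theta-\tilde\beta|^2_{W_n}$.

By Markov's inequality, $\Pi(|\theta|_\Sigma^2\le2V)\ge1/2$. On that set $U\le n(12V+9)$, so
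$$\int e^{-U/2}d\Pi\ge\tfrac12e^{-n(6V+9/2)}.$$
For every $\theta$, we have $e^{-U/2}\le e^{n/2-|\vartheta_\perp|^2/4}$, where $\vartheta=\sqrt{n/2}\,\theta$. If $\bar\theta>b/2$, then $\bar\vartheta>\lambda^{-1/2}$, and hence
$$e^{-|\vartheta_\perp|^2/4}\le\sqrt{p/\pi}\int_{\lambda^{-1/2}}^\infty\prod_je^{-(\vartheta_j-m)^2/4}\,dm .$$
A centred normal variable of any variance satisfies $\mathbb Ee^{-(\vartheta_j-m)^2/4}\le1/m$. By conditional independence, the right side has prior mean at most $\lambda^{(p-1)/2}$. The posterior probability of $\{\bar\theta>b/2\}$ is therefore at most
$$2e^{n(6V+5)}\lambda^{(p-1)/2}\le2e^{-n}.$$
Averaged over all training data, it is at most $0.005$.

For a new observation, put $s=x^T\beta\sim N(0,1)$ and consider the event $\{s(y-s/2)>0\}$. Its true probability is $\frac12+\frac1\pi\arctan\frac12>0.647$. Under a parameter $\theta$,
$$y-s/2=(\bar\theta/b-1/2)\,s+(x^T\theta_\perp+e),$$
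and the last term is symmetric and independent of $s$. The event thus has probability at most $1/2$ when $\bar\theta\le b/2$. Its average posterior predictive probability is at most $0.505$. Pinsker's inequality gives
$$L_n/n\ge2(0.647-0.505)^2>1/25.\qquad∎$$
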